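# Individual Treatment Effect: Attainable Prediction Sets and Sharp Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized trial identifies the marginal distributions of the potential outcomes, but not the number of different values taken by the individual treatment effect (ITE). We ask for the fewest values that can account for all but a fraction $\alpha$ of the population. Each tail probability determines two intervals through the marginal quantiles. For a class of unimodal marginals, we show that a set can carry the ITE only if it comes close to all these intervals. The converse holds, with some slack, after a fixed finite set is added. This determines the count for every pair of log-concave marginals: it stays bounded exactly when the quantile treatment effect is bounded, and otherwise it is asymptotic to the number of points needed to meet the intervals. For normal outcomes with standard deviations $\sigma_1>\sigma_0$, the count is $\log\log(1/\alpha)/\log\rho+O(1)$, where $\rho=(\sigma_1+\sigma_0)/(\sigma_1-\sigma_0)$. Finally, we construct a distribution-free lower confidence bound for the number of ITE values. With $n$ normal observations per arm it reaches $\log\log n/\log\rho$, and no valid bound improves on this by more than a bounded amount.

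## 1 Introduction

Most work on the individual treatment effect (ITE) concerns how large it can be, or how often it has a given sign. A different measure of heterogeneity is the number of values it takes. With a binary outcome there are at most three. With two normal outcomes of unequal variance, the usual joint distributions give a continuum. This paper asks how many values the marginal distributions actually force.

Sharp bounds on the distribution function of the ITE are due to Makarov (1982) and Fan and Park (2010). Lei and Candès (2021) construct conformal intervals for the ITE, and Du and Li (2026) study inference for its quantiles. Ding, Feller and Miratrix (2016) test whether it takes a single value. Koch and Imai (2026) study identification under support restrictions. Our question comes from Zhang and Richardson (2025). For binary outcomes, they determine when a given prediction interval is valid under *some* joint distribution compatible with the trial. For discrete outcomes, they find the largest probability that one ITE value can carry. We study the corresponding problems for sets of values and continuous outcomes.

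Strassen's (1965) theorem expresses feasibility through one inequality for every measurable set, but it does not give a count. For two uniform marginals, Mao, Wang and Wang (2019) characterize the possible two-point and equidistant three-point sums. Chaudhary and Khandelwal (2026) characterize all sums of two uniforms, and give a criterion for lattice-valued sums with arbitrary marginals. Equidecomposition theory (Laczkovich, 1992; Grabowski, Máthé and Pikhurko, 2017; Marks and Unger, 2017), applied to the regions under two densities, shows that finitely many values suffice for compactly supported densities of bounded variation. Our Lemma 5 is a uniform version of that fact, and uses the flow method of Marks and Unger. We know of no earlier result giving even the order of the count when the effect must be unbounded.

In Section 2 we define attainable sets and the intervals that govern them. In Section 3 we prove necessary and sufficient conditions for attainability that agree up to a slack and a fixed finite set. In Section 4 we derive the count and evaluate it in location-scale models. In Section 5 we determine how many values a finite trial can certify. Section 6 discusses the implications.

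## 2 Attainable prediction sets

Throughout, $Y_0$ and $Y_1$ are potential outcomes with marginal distributions $\mu_0$ and $\mu_1$, and $\Delta=Y_1-Y_0$ is the ITE. Until Section 5 the marginals are treated as known. Constants may depend on the marginals but not on $\alpha$.

### 2.1 Definition of an attainable set

**Definition 1.** For $0\le\alpha<1$, a Borel set $S$ is *$\alpha$-attainable* if some joint distribution with marginals $\mu_0,\mu_1$ satisfies $P(\Delta\in S)\ge1-\alpha$. Let $K_\alpha$ be the least number of points in such a set, with $K_\alpha=\infty$ if no finite set qualifies.

Attainability is weaker than validity under every joint distribution. When the marginals have densities, no countable set is valid in that stronger sense, since the potential outcomes might be independent.

### 2.2 Binary treatment and outcome model

Let $p_j=P(Y_j=1)$. The monotone coupling shows that $K_\alpha\le2$. By Appendix B of Zhang and Richardson (2025), $K_\alpha=1$ exactly when
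$$|p_1-p_0|\le\alpha,\qquad \min(p_1,1-p_0)\ge1-\alpha,\qquad\text{or}\qquad \min(p_0,1-p_1)\ge1-\alpha .$$

### 2.3 Beyond binary outcomes

Suppose now that $\mu_j$ has a bounded unimodal density $f_j$. Let $L_j(u)$ and $R_j(u)$ be its $u$- and $(1-u)$-quantiles, which are continuous and strictly monotone in $u$. For $0<u\le1/4$ put
$$w_j=R_j-L_j,\qquad w=\min(w_0,w_1),\qquad M^+=R_1-L_0,\qquad M^-=L_1-R_0 .$$
On the four sides of the rectangle $[L_0,R_0]\times[L_1,R_1]$, the difference $y_1-y_0$ ranges over
$$
\begin{aligned}
R_1-[L_0,R_0]&=[M^+-w_0,M^+], & [L_1,R_1]-L_0&=[M^+-w_1,M^+],\\
L_1-[L_0,R_0]&=[M^-,M^-+w_0], & [L_1,R_1]-R_0&=[M^-,M^-+w_1].
\end{aligned}\tag{1}
$$

**Definition 2.** The *windows* at level $u$ are the shorter intervals in the two rows of (1):
$$W^+(u)=[M^+-w,M^+],\qquad W^-(u)=[M^-,M^-+w].$$
The *piercing number* of a family of intervals is the least size of a set that meets all of them. Let $N_\alpha$ be the piercing number of the windows with $\alpha\le u\le1/16$.

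The outer endpoints $M^\pm$ are the points singled out in Section 3.2 of Zhang and Richardson (2025). The inner endpoints are the larger and the smaller of the quantile treatment effects $R_1-R_0$ and $L_1-L_0$. A greedy scan computes $N_\alpha$.

**Assumption A.** The densities are bounded and unimodal. As $u\downarrow0$, we have $w(u)\to\infty$ and $w_j(u/2)-w_j(u)=o(w(u))$ for $j=0,1$.

Define the *slack*
$$d(u)=\max_{j}\ \sup_{u/4\le v\le1/4}\{w_j(v/2)-w_j(v)\}.$$
It is positive, continuous and nonincreasing in $u$. We will repeatedly use the following consequence of the definition:
$$\text{halving a level }v\in[u/4,1/4]\text{ moves each }L_j\text{ and }R_j\text{ by at most }d(u).\tag{2}$$
Under Assumption A we have $w(u/2)\sim w(u)$, and therefore $d(u)=o(w(u))$.

Any two log-concave densities with unbounded supports satisfy Assumption A, and for them $d$ is constant. Indeed, their distribution and survival functions are log-concave, so $w_j(v/2)-w_j(v)$ is nondecreasing in $v$. The assumption also covers lognormal outcomes that differ by a scale factor.

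We write $[a,b]\oplus c=[a-c,b+c]$ and $[a,b]\ominus c=[a+c,b-c]$.

## 3 When is a given prediction set attainable?

**Theorem 3.** *Under Assumption A there are a level $u_*\in(0,1/256]$ and a finite set $F$ such that the following hold for every Borel set $S$ and every $0\le\alpha<1$.*

*(a) If $S$ is $\alpha$-attainable, then $S$ meets both intervals $W^\pm(u)\oplus3d(u)$ for every $u\in(0,u_*]$ with $u\ge\alpha$.*

*(b) If $S$ meets both intervals $W^\pm(u)\ominus6d(u)$ for every $u\in(0,u_*]$ with $u\ge\alpha$, then $S\cup F$ is $\alpha$-attainable.*

The set $F$ depends on neither $S$ nor $\alpha$.

**Remark 4.** The set $F$ cannot be omitted. A sufficiently fine lattice $p\mathbb Z$ meets all the shrunken windows. But $\Delta\in p\mathbb Z$ almost surely would imply $Ee^{2\pi iY_1/p}=Ee^{2\pi iY_0/p}$, which is false for normal outcomes with unequal variances.

### 3.1 Proof of Theorem 3(a)

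For intervals $I,J$ and any joint distribution, the union bound gives
$$P(\Delta\in I-J)\ge\mu_1(I)+\mu_0(J)-1.\tag{3}$$
Take $I=[R_1(4u),R_1(u)]$ and $J=[L_0(u/2),R_0(u/2)]$. The right side of (3) is $2u>\alpha$, so $S$ meets $I-J$. By (2), $I-J$ lies in the first interval of (1) enlarged by $3d(u)$. Exchanging the tails and the arms gives the other three intervals of (1). Each window is one of these four. ∎

### 3.2 Proof of Theorem 3(b)

Let $V(q)$ be the essential total variation on $\mathbb R$ of an integrable function $q$. Then $2\|q\|_\infty\le V(q)$, and $V(q1_B)\le V(q)$ for every interval $B$. The following lemma, proved in Appendix A, will handle the centers of the two distributions.

**Lemma 5.** *Given $\beta,\eta,H,T_0>0$, there is a finite set $F$ with the following property. Let $r_0,r_1\ge0$ have equal integrals, vanish outside $[-T_0,T_0]$, and satisfy $V(r_j)\le H$. Suppose that each is at least $\beta$ on some interval of length $\eta$. Then some measure with marginal densities $r_0,r_1$ is concentrated on $\{y_1-y_0\in F\}$.*

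We will pair each piece of a tail with a more central part of the other arm. That part may itself lie in a tail, so the masses to be paired solve a fixed point equation.

**Step 1: blocks.** Put $u_k=2^{-k}$, $d_k=d(u_k)$ and $\lambda_k=u_k/d_{k-1}$, so that $\lambda_{k+1}\le\lambda_k/2$. Choose $k_0\ge8$ so large that $w\ge13d$ on $(0,u_{k_0}]$, and let $u_*=u_{k_0}$. For $k\ge k_0$ define
$$b^+_{j,k}=R_j(u_k/4)+d_{k-1},\qquad b^-_{j,k}=L_j(u_k/4)-d_{k-1}.$$
The *blocks of level $k$* in arm $j$ are $[b^+_{j,k},b^+_{j,k+1})$ and $(b^-_{j,k+1},b^-_{j,k}]$. Let $G_j$ be the union of all blocks of arm $j$, and let $C_j=(b^-_{j,k_0},b^+_{j,k_0})$. Then $\mu_j(G_j\cup C_j)=1$. By (2), a block of level $k$ lies within $4d_k$ of the corresponding quantile $R_j(u_k)$ or $L_j(u_k)$.

If $k_0$ is large enough, then
$$f_j\le\lambda_k/4\quad\text{on both blocks of level }k.\tag{4}$$
To see this on the right, fix a mode of $f_j$. If there is positive mass to its right, take $k_0$ so large that $R_j(u_{k_0})$ exceeds the mode. Then $f_j$ is nonincreasing beyond $R_j(u_k/4)$, and $d_{k-1}f_j(y)\le u_k/4$ for $y\ge b^+_{j,k}$. If there is no such mass, all right blocks lie outside the support once $k_0$ is large. The left side is symmetric.

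In the other direction,
$$f_j\ge2\lambda_k\quad\text{on }I_{j,k}:=[L_j(4u_k),R_j(4u_k)].\tag{5}$$
Indeed, $I_{j,k}$ is flanked on each side by an interval of probability $2u_k$ and length at most $d_{k-1}$. By unimodality, the density at any point of $I_{j,k}$ is at least its average over one of these two intervals.

**Step 2: shifts.** For each $k\ge k_0$ choose $s_k^\pm\in W^\pm(u_k)\ominus6d_k$, taking $s_k^\pm\in S$ whenever $u_k\ge\alpha$. Translate the level $k$ blocks as follows.

| Block | Translation |
|---|---|
| arm 1, right | $-s_k^+$ |
| arm 1, left | $-s_k^-$ |
| arm 0, left | $+s_k^+$ |
| arm 0, right | $+s_k^-$ |

By (1), the quantile corresponding to a block of arm $1-j$ lands in $[L_j(u_k),R_j(u_k)]\ominus6d_k$. The whole block therefore lands in $[L_j(u_k),R_j(u_k)]\ominus2d_k$, which is contained in $I_{j,k}$.

For a function $p$ on $G_{1-j}$, let $T_jp$ be the sum of the translates of its restrictions to the blocks. We claim that
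$$0\le p\le f_{1-j}\quad\Longrightarrow\quad 0\le T_jp\le f_j/2.\tag{6}$$
At a point $x$ covered by a translated block, let $k$ be the lowest level of such a block. Then (4) and (5) give
$$T_jp(x)\le2\sum_{l\ge k}\lambda_l/4\le\lambda_k\le f_j(x)/2.$$
At all other points $T_jp$ vanishes.

**Step 3: the fixed point.** For a pair $p=(p_0,p_1)$ with $p_j$ supported on $G_j$, define
$$\|p\|=\sup V(p_j1_B)/\lambda_k,$$
where the supremum is over both arms, all $k\ge k_0$, and both blocks $B$ of level $k$. The pairs with finite norm and $0\le p_j\le f_j$ form a complete metric space. By (4) and unimodality, the pair $(f_01_{G_0},f_11_{G_1})$ has norm at most $1/2$.

A block $B$ of level $l$ in arm $j$ is disjoint from $[L_j(u_l/4),R_j(u_l/4)]$. Hence it can meet a translated block of level $k$ only if $k\ge l+5$. For any pair $p$ of finite norm, it follows that
$$V(1_B\,T_jp_{1-j})\le2\|p\|\sum_{k\ge l+5}\lambda_k\le\lambda_l\|p\|/8.$$
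Together with (6), this shows that
$$p\longmapsto\big((f_j-T_jp_{1-j})1_{G_j}\big)_{j=0,1}$$
maps our space into itself and is a contraction. Its fixed point satisfies
$$p_j+T_jp_{1-j}=f_j\ \text{ on }G_j,\qquad \|p\|\le1,\qquad V(T_jp_{1-j})\le4\lambda_{k_0}.\tag{7}$$

**Step 4: the joint distribution.** On each block of arm 1, with associated shift $s$, put mass $p_1(y)\,dy$ at $(Y_0,Y_1)=(y-s,y)$. On each block of arm 0, put mass $p_0(y)\,dy$ at $(y,y+s)$. The resulting measure has marginal densities $p_j+T_jp_{1-j}$. By (7), what remains of the marginals is
$$r_j=(f_j-T_jp_{1-j})1_{C_j}.$$
These two functions have equal integrals. They satisfy $r_j\ge f_j/2$ on $C_j$ and $V(r_j)\le V(f_j)+4\lambda_{k_0}$. Also, $C_j$ is bounded and contains $[L_j(1/4),R_j(1/4)]$, on which $f_j$ is bounded below. Lemma 5 therefore applies with constants that do not depend on the shifts, and completes the joint distribution using values in a fixed finite set $F$.

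Only blocks with $u_k<\alpha$ can produce a value outside $S\cup F$. In each of the four tails, these blocks have total probability at most $\alpha/4$. Thus $P(\Delta\notin S\cup F)\le\alpha$. ∎

## 4 Sharp counts of individual treatment effects

**Theorem 6.** *Under Assumption A, for every $\epsilon>0$ there is a constant $C$ such that*
$$|K_\alpha-N_\alpha|\le\epsilon\{N_\alpha+\log^+d(\alpha)\}+C\qquad(0<\alpha\le u_*).$$

### 4.1 Proof of Theorem 6

For $c\ge-6$, let $N_\alpha(c)$ be the piercing number of the intervals $W^\pm(u)\oplus c\,d(u)$ with $\alpha\le u\le u_*$. Theorem 3 gives
$$N_\alpha(3)\le K_\alpha\le N_\alpha(-6)+|F|.\tag{8}$$
The windows with $u_*\le u\le1/16$ lie in a bounded set and have lengths bounded below. Hence $N_\alpha(3)\le N_\alpha\le N_\alpha(-6)+O(1)$ as well. It remains to show that the slack has little effect on the piercing number.

**Lemma 7.** *For every $c\ge6$ and $\epsilon>0$ there is a constant $C$ such that*
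$$N_\alpha(-6)\le(1+\epsilon)N_\alpha(c)+\epsilon\log^+d(\alpha)+C.$$

The proof is in Appendix B. Taking $c=6$, we obtain
$$\max(K_\alpha,N_\alpha)\le(1+\epsilon)\min(K_\alpha,N_\alpha)+\epsilon\log^+d(\alpha)+O(1),$$
which proves the theorem. ∎

### 4.2 When do finitely many values suffice?

**Corollary 8.** *Let $f_0,f_1$ be any log-concave densities. If the quantile treatment effect is bounded, then $K_0<\infty$. Otherwise $N_\alpha\to\infty$ and $K_\alpha/N_\alpha\to1$ as $\alpha\downarrow0$.*

*Proof.* If both supports are bounded, apply Lemma 5. The case of exactly one bounded support is treated in Appendix C. In the remaining case Assumption A holds and $d$ is constant.

Suppose the quantile treatment effect is bounded. For $u\le u_*$, the intervals $W^\pm(u)\ominus6d$ have length at least $d$. Their left endpoints are bounded above and their right endpoints are bounded below. A finite grid therefore meets them all, and Theorem 3(b) applies with $\alpha=0$.

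If the quantile treatment effect is unbounded, there are windows arbitrarily far from the origin. Infinitely many of them are then disjoint, so $N_\alpha\to\infty$. Theorem 6 gives the ratio. ∎

### 4.3 What is the count in a location-scale model?

Let $Y_j$ have the distribution of $m_j+\sigma_jZ$, with $\sigma_1>\sigma_0>0$. Let $z_\alpha$ be the upper $\alpha$-quantile of $Z$, and put
$$\rho=\frac{\sigma_1+\sigma_0}{\sigma_1-\sigma_0},\qquad \rho'=\frac{\sigma_1}{\sigma_1-\sigma_0}.$$

**Corollary 9.** *Suppose $Z$ has a bounded unimodal density, $z_\alpha\to\infty$, and $z_{\alpha/2}\sim z_\alpha$. Then*
$$K_\alpha\sim\frac{2\log z_\alpha}{\log\rho}\ \text{ if }Z\text{ is symmetric},\qquad K_\alpha\sim\frac{\log z_\alpha}{\log\rho'}\ \text{ if }Z\text{ is bounded below}.$$
*If the density of $Z$ is log-concave, both formulas hold with additive error $O(1)$.*

*Proof.* Assumption A holds in both cases. Let $0<a<b$, and let $c_1,c_2$ be constants. The substitution $z'=z+(c_2-c_1)/(b-a)$ turns the intervals $[az+c_1,bz+c_2]$ into a common translate of the intervals $[az',bz']$. As $z$ runs from a large constant to $z_\alpha$, their piercing number is therefore $\log z_\alpha/\log(b/a)+O(1)$.

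If $Z$ is symmetric about zero, then
$$W^\pm(u)=m_1-m_0\pm[(\sigma_1-\sigma_0)z_u,\ (\sigma_1+\sigma_0)z_u].$$
If $Z$ is bounded below, then
$$W^+(u)=[(\sigma_1-\sigma_0)z_u+O(1),\ \sigma_1z_u+O(1)],\qquad W^-(u)=[-\sigma_0z_u+O(1),\ O(1)],$$
and finitely many points meet all of the latter. This evaluates $N_\alpha$. Since $d(\alpha)=o(z_\alpha)$, Theorem 6 gives the asymptotic formulas. When $d$ is constant, the same calculation evaluates both sides of (8) up to $O(1)$. ∎

| Distribution of $Z$ | $K_\alpha$ |
|---|---|
| Normal | $\log\log(1/\alpha)/\log\rho+O(1)$ |
| Logistic or Laplace | $2\log\log(1/\alpha)/\log\rho+O(1)$ |
| Exponential | $\log\log(1/\alpha)/\log\rho'+O(1)$ |
| Standard lognormal | $(1+o(1))\sqrt{2\log(1/\alpha)}/\log\rho'$ |

In the normal case, the smallest probability that must be left outside a set of $k$ values is thus $\exp\{-\rho^{\,k+O(1)}\}$.

One joint distribution attains this rate for all $k$. For a suitable constant $c$, the set
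$$S=\{m_1-m_0\pm(c+\rho^i):i\in\mathbb Z\}$$
meets every shrunken window, by the substitution in the proof above. Only finitely many points with $i<0$ are needed. Run the construction of Section 3.2 with all shifts in this set. For each $\alpha$, the shifts used at levels $u_k\ge\alpha$ lie in $[M^-(\alpha),M^+(\alpha)]$. Together with $F$, they give $K_\alpha+O(1)$ points of total probability at least $1-\alpha$.

## 5 How many values can a finite trial certify?

Suppose we observe independent samples of size $n$ from $\mu_0$ and $\mu_1$. For a joint distribution $P$, let $\nu(P)$ be the number of points in the support of $\Delta$, possibly infinite. Fix $\gamma\in(0,1)$. A statistic $\widehat K$ is a *lower confidence bound* if $\widehat K\le\nu(P)$ with probability at least $1-\gamma$ for every $P$. No assumption is made on the marginals in this requirement. One-sided bounds for measures of complexity go back to Donoho (1988).

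We construct such a bound from order statistics. Let $\widehat L_j(r)$ and $\widehat R_j(r)$ be the $r$th smallest and $r$th largest observations in arm $j$. Choose an integer $r_0$ with $8\sum_{i\ge r_0}e^{-i/6}\le\gamma$. For integers $r_0\le r\le n/128$, let
$$J_j(r)=[\widehat L_j(r),\widehat R_j(r)],\qquad I_j^+(r)=[\widehat R_j(16r),\widehat R_j(r)],\qquad I_j^-(r)=[\widehat L_j(r),\widehat L_j(16r)].$$
Define $\widehat K_*$ as the piercing number of all the intervals
$$I_1^\pm(r)-J_0(r),\qquad J_1(r)-I_0^\pm(r).\tag{9}$$

**Theorem 10.**

*(a) For any marginals, any lower confidence bound $\widehat K$, and any $0<\epsilon<1$, we have $\widehat K\le K_{\epsilon/n}$ with probability at least $1-\gamma-\epsilon$.*

*(b) The statistic $\widehat K_*$ is a lower confidence bound.*

*(c) Suppose the marginals are log-concave, with unbounded supports and unbounded quantile treatment effect. Then $K_{\epsilon/n}\sim K_{1/n}$ for fixed $\epsilon$, and $\widehat K_*\ge(1-o_P(1))K_{1/n}$. In the log-concave cases of Corollary 9, $K_{\epsilon/n}=K_{1/n}+O(1)$ and $\widehat K_*\ge K_{1/n}-O_P(1)$.*

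### 5.1 Proof of Theorem 10

(a) We may assume $K_{\epsilon/n}<\infty$. Take a set $S$ of this size and a joint distribution with $P(\Delta\notin S)\le\epsilon/n$. Fix $s\in S$, and replace $Y_1$ by $Y_0+s$ on the event $\{\Delta\notin S\}$. The new joint distribution has at most $K_{\epsilon/n}$ ITE values. The control sample is unchanged, and the law of the treated sample changes by at most $\epsilon$ in total variation. Apply the confidence requirement to the new distribution.

(b) Generate each sample by applying its quantile function to independent uniform variables. Let $E(r')$ be the event that, in both arms and for all $r'\le i\le n/8$, the uniform order statistics satisfy
$$U_{(i)},\ 1-U_{(n+1-i)}\in\big(i/(2n),\ 2i/n\big).$$
Binomial Chernoff bounds give $P(E(r')^c)\le8\sum_{i\ge r'}e^{-i/6}$.

On $E(r_0)$ we have $\mu_j(I_j^\pm(r))>6r/n$ and $\mu_j(J_j(r))>1-4r/n$, even if the marginals have atoms. By (3), each interval in (9) then has positive probability for $\Delta$. The support of $\Delta$ meets them all, so $\widehat K_*\le\nu(P)$.

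(c) Here $d$ is constant. Between levels $1/n$ and $\epsilon/n$ the endpoints of the windows move by $O(1)$, while their lengths tend to infinity. Hence $N_{\epsilon/n}=N_{1/n}+O(1)$. The assertions about $K_{\epsilon/n}$ now follow from Corollaries 8 and 9.

Fix $r_1\ge r_0$ and work on $E(r_1)$. For $r\ge r_1$, the order statistics in (9) lie between the true quantiles at levels $r/(2n)$ and $32r/n$. By (2), the four intervals in (9) lie in the corresponding intervals of (1) at level $r/n$, enlarged by $6d$.

Given $u\in[1/n,u_*]$, take $r=\max(r_1,\lceil un\rceil)$. For large $n$ this is at most $n/128$, and $u\le r/n\le2r_1u$. So any set meeting all intervals in (9) also meets $W^\pm(u)\oplus cd$, where $c\ge6$ depends only on $r_1$. Thus $\widehat K_*\ge N_{1/n}(c)$ on $E(r_1)$.

By (8) and Lemma 7, $N_{1/n}(c)\ge(1-o(1))K_{1/n}$. In the log-concave cases of Corollary 9, its proof gives $N_{1/n}(c)=K_{1/n}+O(1)$. Finally, $P(E(r_1))$ can be made arbitrarily close to one, uniformly in $n$, by increasing $r_1$. ∎

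## 6 Discussion of the number of effects versus their size

### 6.1 Normal example

Suppose both arms are normal and treatment doubles the standard deviation, so that $\rho=3$. A large trial will reject a constant effect decisively. Under rank preservation, the ITE is itself normally distributed. Yet the same marginals arise exactly from a population whose effects form a finite set together with two shifted geometric sequences of ratio three.

A trial with $n$ participants per arm can certify $\log\log n/\log3+O(1)$ distinct effects. To raise the leading term by one, the sample size must be cubed. Strong evidence that effects vary can therefore coexist with very little evidence that they take many values.

### 6.2 Further discussions

The upper bounds do not require exact measurement. If both outcomes are rounded down to a common grid, each ITE value gives rise to at most two recorded values. The count is therefore at most $2K_\alpha$ at every resolution.

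We have not optimized the size of $F$, so the results give growth rates and leading constants, not the exact count at a conventional level such as $\alpha=0.05$. Power-law tails violate Assumption A, because the slack is then comparable to the length of a window. We leave their count open.

## Appendix A: Coupling the centers with finitely many values

We prove Lemma 5 using two classical inequalities (Kuipers and Niederreiter, 1974, Chapter 2). Let $x_1,\dots,x_m\in[0,1)$ have discrepancy $D$, the largest difference between the empirical mass and the length of an interval. Koksma's inequality states that
$$\Big|m^{-1}\sum_l h(x_l)-\int_0^1h\Big|\le D\cdot(\text{total variation of }h).$$
The Erdős–Turán inequality states that, for every integer $Q\ge1$ and an absolute constant $C$,
$$D\le C\Big(Q^{-1}+\sum_{k=1}^Q k^{-1}\Big|m^{-1}\sum_l e^{2\pi ikx_l}\Big|\Big).$$

**Choice of two rotations.** Let $D_N$ be the discrepancy of the $N^2$ points $la+l'b \bmod 1$, for $0\le l,l'<N$. Take $a,b$ independent and uniform on $[0,1)$. The exponential sum factors, and
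$$\int_0^1\Big|N^{-1}\sum_{l<N}e^{2\pi ilt}\Big|\,dt=O\big(N^{-1}\log 2N\big).$$
With $Q=N^2$ we get $ED_N=O(N^{-2}\log^3 2N)$. We may therefore fix $a,b$ such that
$$\kappa:=\sum_{N=1,2,4,\dots}ND_N<\infty.$$

**A bounded flow.** Rescale so that $\eta=1$, and wrap the functions around the circle $\mathbb R/\mathbb Z$ by setting $q_j(x)=\sum_{l\in\mathbb Z}r_j(x+l)$. Then $q_j\ge\beta$. The function $h=q_1-q_0$ has mean zero and variation at most $2H$ around the circle.

Write $\tau_ag(x)=g(x-a)$, $A_N=N^{-1}\sum_{l<N}\tau_a^l$ and $B_N=N^{-1}\sum_{l<N}\tau_b^l$. Koksma's inequality gives $\|A_NB_Nh\|_\infty\le2HD_N$. From $A_{2N}-A_N=\frac N2(\tau_a-I)A_N^2$ and the same identity for $B_N$, we obtain
$$A_{2N}B_{2N}-A_NB_N=\tfrac N2\big\{(\tau_a-I)A_N^2B_{2N}+(\tau_b-I)A_NB_N^2\big\}.$$
Both $A_N^2B_{2N}$ and $A_NB_N^2$ consist of $A_NB_N$ followed by an averaging operator. Applying the identity to $h$ and summing over $N=1,2,4,\dots$ gives
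$$h=(\tau_a-I)g+(\tau_b-I)g',\qquad \|g\|_\infty,\|g'\|_\infty\le\kappa H.$$
Adding constants, we may assume $0\le g,g'\le2\kappa H$.

**The coupling.** Fix an integer $t\ge4\kappa H/\beta$. Starting from $q_0$, perform the following step $t$ times: move mass $g/t$ by $a$, move mass $g'/t$ by $b$, and leave the rest in place. After $l$ steps the density is $q_0+lh/t\ge\beta$, so there is always enough mass to move.

Composing these Markov kernels couples $q_0$ with $q_1$. The displacement modulo one has the form $la+l'b$ with $0\le l,l'\le t$. Lift each coordinate to the line, using the conditional law under $r_j$ given its value modulo one. The difference then lies in the finite set
$$F=\{la+l'b+z:\ 0\le l,l'\le t,\ z\in\mathbb Z\}\cap[-2T_0,2T_0].\qquad∎$$

## Appendix B: Stability of the piercing number

We prove Lemma 7. Fix an integer $B\ge4/\epsilon$. Reducing $u_*$ by a fixed amount changes $N_\alpha(-6)$ by $O(1)$ and cannot increase $N_\alpha(c)$. Since $d=o(w)$, we may therefore assume $w\ge(4B+2)ce^Bd$ on $(0,u_*]$.

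Divide $[\alpha,u_*]$ into consecutive closed intervals on each of which $d$ varies by a factor of at most $e^B$. The number $J$ of intervals can be taken to be at most $B^{-1}\log^+d(\alpha)+O(1)$. Let $S$ be a set of size $N_\alpha(c)$ meeting all the enlarged windows.

Consider one of these intervals, and let $\delta$ be the maximum of $cd$ on it. Index its positive windows by $x=M^+(u)\in[x',x'']$. The function $v(x)=w-2\delta$ is nondecreasing and is at least $4B\delta$. The set $S-\delta$ meets every interval $[x-v(x)-4\delta,\,x]$.

Let $s_0=x'$, let $s_1<\dots<s_k$ be the points of $(S-\delta)\cap(x',x'']$, and put $s_{k+1}=\infty$. Then
$$x-s_i\le v(x)+4\delta\qquad\text{for }x\in[s_i,s_{i+1})\cap[x',x''].\tag{10}$$
Put $e_i=4\delta\{B-(i\bmod B)\}$. Let $S'$ consist of the points $s_i+e_i$ for $0\le i\le k$, together with those $s_i$ whose index is divisible by $B$. Then $|S'|\le(1+1/B)k+2$. We claim that $S'$ meets $[x-v(x),x]$ for every $x\in[x',x'']$.

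Let $l$ be the largest multiple of $B$ with $l\le k$ and $s_l\le x$. If $x<s_l+4B\delta$, the point $s_l$ suffices. Otherwise let $i$ be the largest index with $l\le i\le\min(l+B-1,k)$ and $s_i+e_i\le x$. Set $\tilde x=x-e_i+4\delta$, so that $s_i<\tilde x\le x$. We also have $\tilde x<s_{i+1}$:

- if $i=k$, this is immediate;
- if $i<k$ and $i<l+B-1$, it follows from the maximality of $i$, since $e_{i+1}=e_i-4\delta$;
- if $i=l+B-1<k$, then $\tilde x=x$, and it follows from the maximality of $l$.

By (10),
$$x-(s_i+e_i)=\tilde x-s_i-4\delta\le v(\tilde x)\le v(x),$$
which proves the claim. Consequently $S'-\delta$ meets each $W^+(u)\ominus\delta$, and hence each $W^+(u)\ominus6d(u)$, on this interval of levels.

The $k$ points counted here come from $S\cap(x'+\delta,x''+\delta]$. These ranges are disjoint for different intervals of levels, because $\delta$ is nondecreasing as $x$ increases. They all lie to the right of $M^+(u_*)$. The mirror argument for the negative windows counts only points to the left of $M^-(u_*)<M^+(u_*)$. Summing gives
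$$N_\alpha(-6)\le(1+1/B)|S|+4J+O(1),$$
as required. ∎

## Appendix C: When exactly one outcome is bounded

We complete the proof of Corollary 8. By symmetry, suppose $f_0$ has support of finite length $\ell$ and $f_1$ has unbounded support. The quantile treatment effect is then unbounded. We show that $N_\alpha$ and $K_\alpha$ are both asymptotic to $w_1(\alpha)/\ell$.

The outer endpoints of the windows sweep two intervals of total length $w_1(\alpha)+O(1)$, and the window lengths increase to $\ell$. Outside a bounded region, one point can meet only windows of one sign, and their outer endpoints must lie in an interval of length $\ell$. Conversely, a grid of any mesh $\ell'<\ell$ meets every window at a sufficiently small level. Hence $N_\alpha\sim w_1(\alpha)/\ell$.

If a finite set $S$ is $\alpha$-attainable, then $S+\operatorname{supp}f_0$ has length at most $\ell|S|$ and $\mu_1$-probability at least $1-\alpha$. By unimodality, some interval of the same length has at least this probability. That interval contains $(L_1(\alpha),R_1(\alpha))$, so $\ell K_\alpha\ge w_1(\alpha)$.

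For the upper bound, fix $\ell'<\ell$ and an interval $J$ of length $\ell'$ on which $f_0$ is bounded below by a positive constant. Partition $\{|y|>t\}$ into intervals $E_i$ of length $\ell'$. Translate each $f_11_{E_i}$ onto $J$, and let $g$ be the sum of the translates. Since $f_1$ is integrable and has monotone tails,
$$V(g)\le2\sum_i\sup_{E_i}f_1\longrightarrow0\qquad(t\to\infty).$$
Fix $t$ so large that $g\le f_0/2$ and $\mu_1([-t,t])>0$. Pair each tail piece with its translate, and apply Lemma 5 to $f_0-g$ and $f_11_{[-t,t]}$.

Retain the finite set from the lemma and the shifts of those $E_i$ that meet $[L_1(\alpha/2),R_1(\alpha/2)]$. This set is $\alpha$-attainable, so
$$K_\alpha\le w_1(\alpha/2)/\ell'+O(1).$$
Log-concavity gives $w_1(\alpha/2)=w_1(\alpha)+O(1)$. Letting $\ell'\uparrow\ell$ completes the proof. ∎
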